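\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\title{\bf Sampling Strongly Log-Concave Targets on the Integer Lattice:
Limits of TMCMC and an Exact Gaussian Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In what follows DB stands for \citet{DB13}, the supplement to \citet{DB14}. DB examine
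whether transformation based Markov chain Monte Carlo (TMCMC) escapes the curse of
dimensionality on targets proportional to $e^{-U}$, where
\begin{equation}\label{eq:class}
 mI\preceq\nabla^2U(x)\preceq MI\quad\text{for all }x\in\R^k,\qquad 0<m\le M. \tag{$*$}
\end{equation}
They also propose a version of TMCMC for $\Z^k$, without a rate of convergence. On $\R^k$,
condition \eqref{eq:class} is now known to suffice for fast sampling: tuned random walk
Metropolis has relaxation time $O(kM/m)$ \citep{ALPW24}. This paper determines what
\eqref{eq:class} gives when the target is restricted to $\Z^k$.

\begin{itemize}
\item[(i)] Let $M-m\le1$ and $\Gamma=k(M-m)^2/\min(M,1)$. The relaxation time of TMCMC is
$O(k\,e^{C\Gamma}/\min(m,1))$. Once $\Gamma$ exceeds a universal constant, \emph{every}
algorithm needs $e^{c\Gamma}$ evaluations of $U$ and its derivatives in the worst case
(Theorems \ref{thm:upper} and \ref{thm:lower}). In particular, the worst-case cost is
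exponential in $k$ for any fixed $m<M$, however fine the lattice and however close $M/m$ is
to one.

\item[(ii)] For quadratic $U$ and fixed $m,M$ there is an explicit threshold $m_c(M)$. The
relaxation time of TMCMC is $O(k)$ if $m>m_c(M)$ and $O(k^2)$ if $m=m_c(M)$. If $m<m_c(M)$ it
can be exponential, and no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$
(Theorem \ref{thm:gauss}).

\item[(iii)] For quadratic $U$ and $m=1/k$ the transition is at $M\sim2\pi^2/\log k$
(Theorem \ref{thm:klein}). So the width required by the standard lattice Gaussian samplers,
for arbitrary centres, is optimal including its leading constant, unless
$\mathrm{NP}=\mathrm{RP}$.
\end{itemize}

Earlier work is discussed in Section \ref{sec:compare}. We write $\cU_k(m,M)$ for the $C^2$
functions satisfying \eqref{eq:class}, $\mu\propto e^{-U}$ for the target on $\Z^k$, and
$\Delta=M-m$. The letter $\pi$ is the number, and $\osc f=\sup f-\inf f$. Unless stated
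otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{TMCMC algorithm on $\Z^k$ based on a single $\e$}\label{sec:algo}

A move that changes all coordinates by $\pm[\e]$, where $[\cdot]$ is the integer part,
preserves the parity of each $x_i-x_j$. For this reason DB mix such moves with moves of one
coordinate. We use their chain with symmetric signs.

\begin{algo}\label{algo:tmcmc} Additive TMCMC on $\Z^k$.\normalfont
\begin{itemize}
\item Input: a state $x^{(0)}\in\Z^k$, a number $r\in(0,1]$ and a density $g$ on $[1,\infty)$.
\item For $t=0,1,\ldots$
\begin{enumerate}
\item Draw $\e\sim g$. With probability $r$ draw $z$ uniformly from
$\{\pm e_1,\ldots,\pm e_k\}$, and otherwise draw it uniformly from $\{-1,1\}^k$.
\item Put $x'=x^{(t)}+[\e]z$.
\item Take $x^{(t+1)}=x'$ with probability $\min\{1,\mu(x')/\mu(x^{(t)})\}$, and
$x^{(t+1)}=x^{(t)}$ otherwise.
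\end{enumerate}
\item End for
\end{itemize}
\end{algo}

The proposal is symmetric, so the kernel $K$ is reversible with respect to $\mu$. We regard
$r$ and $g$ as fixed, and assume that $\alpha=r\Pr(\e<2)$ is positive.

\section{Convergence properties of additive TMCMC on $\Z^k$}\label{sec:upper}

Two definitions are needed first.

\begin{definition}[Relaxation time]
The relaxation time $\tau$ is the least constant for which
$\Var_\mu f\le\tau\langle f,(I-K)f\rangle_\mu$ for all bounded $f$.
\end{definition}

\begin{definition}[Lattice Poincar\'e constant]
$\cC(\mu)$ is the least constant for which $\Var_\mu f\le\cC(\mu)\cE_\mu(f)$ for all bounded
$f$, where
\[
 \cE_\mu(f)=\sum_{x\in\Z^k}\sum_{i=1}^k\min\{\mu(x),\mu(x+e_i)\}\,(f(x+e_i)-f(x))^2 .
\]
\end{definition}

Keeping only the unit coordinate moves of Algorithm \ref{algo:tmcmc} gives
\begin{equation}\label{eq:tau}
 \tau\le 2k\,\cC(\mu)/\alpha .
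\end{equation}
Testing with linear functions gives $\|\Cov\mu\|\le\cC(\mu)$.

We use the following standard facts \citep{BGL14}. Adding a function $W$ to a potential, on
$\Z^k$ or on $\R^k$, multiplies the Poincar\'e constant by at most $e^{\osc W}$ (the
Holley--Stroock principle). The Poincar\'e constant of a product is the largest of those of
its factors. On $\R^k$, a potential with Hessian at least $\lambda I$ gives Poincar\'e constant
at most $1/\lambda$, and Poincar\'e constants are subadditive under convolution.

\subsection{Three bounds on the lattice Poincar\'e constant}

\begin{lemma}\label{lem:oned}
If $u:\Z\to\R$ has second differences at least $m>0$ and $\nu\propto e^{-u}$, then
$\cC(\nu)\le21/(m\wedge1)$.
\end{lemma}

\begin{proof}
Let $n_0$ be a mode and put $S=\sum_{j\ge0}e^{-mj^2/2}\le1+\sqrt{\pi/(2m)}$. For $n\ge n_0$ we
have $u(n+1+j)-u(n+1)\ge mj^2/2$, so $\nu([n+1,\infty))\le S\nu(n+1)$. The left tail is
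similar. If $f(n_0)=0$, telescoping $f^2$ from $n_0$ gives
\[
 \|f\|_\nu^2\le S\sum_n\min\{\nu(n),\nu(n+1)\}\,|f(n+1)^2-f(n)^2|
 \le2S\,\cE_\nu(f)^{1/2}\|f\|_\nu .
\]
Hence $\cC(\nu)\le4S^2\le21/(m\wedge1)$.
\end{proof}

For $U:\Z^k\to\R$ and $x\in\Z^k$, let $h(x)$ be the symmetric $2k\times2k$ matrix indexed by
$e,e'\in\{\pm e_1,\ldots,\pm e_k\}$, with
\[
 h_{ee'}(x)=U(x+e+e')-U(x+e)-U(x+e')+U(x)\quad\text{if }e\perp e',
\]
and $h_{ee'}(x)=0$ otherwise. The next proof follows the discrete Bochner method of
\citet{BCDP06}.

\begin{lemma}\label{lem:bochner}
There is a universal $c_0\in(0,1)$ with the following property. If the second differences of
$U$ along the axes are at least $m>0$, and $\|h(x)\|\le c_0(m\wedge1)$ for all $x$, then
$\cC(\mu)\le84/(m\wedge1)$.
\end{lemma}

\begin{proof}
Put $b=c_0(m\wedge1)$, $D_ef(x)=f(x+e)-f(x)$, $\ell_e=D_eU$ and $r_e=1/(1+\exp\ell_e)$. Let
$\cL_i=\sum_{e=\pm e_i}r_eD_e$ and $\cL=\sum_i\cL_i$. These operators are bounded and
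self-adjoint on $L^2(\mu)$, and
$\cE_\mu(f)/2\le\langle f,-\cL f\rangle\le\cE_\mu(f)$. Lemma \ref{lem:oned}, applied on each
line parallel to an axis, gives
\begin{equation}\label{eq:diag}
 \sum_i\|\cL_if\|^2\ge\lambda\langle f,-\cL f\rangle,\qquad\lambda=(m\wedge1)/42 .
\end{equation}
The cross terms of $\|\cL f\|^2$ are
\[
 X=\sum_x\sum_{e\perp e'}W\,D_ef\,D_{e'}f,\qquad
 W=\mu(x)r_er_{e'}=\frac{\sqrt{\mu(x+e)\mu(x+e')}}{4\cosh(\ell_e/2)\cosh(\ell_{e'}/2)} .
\]

Each $(x,\{e,e'\})$ is a corner of a unit square. With $h=h_{ee'}(x)$, define
\[
 W^*=\frac{\{\mu(x)\mu(x+e)\mu(x+e')\mu(x+e+e')\}^{1/4}}
 {4\cosh(\ell_e/2+h/4)\cosh(\ell_{e'}/2+h/4)} .
\]
The number $\ell_e+h/2$ is the average increment of $U$ along two parallel sides, so $W^*$
has the same value at all four corners. The sum of $D_ef\,D_{e'}f$ over these corners is
$(D_eD_{e'}f)^2\ge0$. Replacing $W$ by $W-W^*$ therefore does not increase $X$.

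Let $t_e=\tanh(\ell_e/2)\in[-1,1]$. Since $|h|\le b\le1$ and $\log\cosh$ has bounded first
and second derivatives,
\[
 1-W^*/W=\tfrac14h\,(1+t_e+t_{e'})+O(h^2),
\]
with a universal implied constant. Writing $a_e=r_eD_ef$, we obtain
\[
 X\ge\sum_x\mu(x)\sum_{e,e'}\Big\{\tfrac14h_{ee'}(1+t_e+t_{e'})a_ea_{e'}
 -Ch_{ee'}^2|a_e||a_{e'}|\Big\}.
\]
The symmetric matrix $(h_{ee'}^2)$ has row sums at most $b^2$. So the inner sum is at least
$-(3b/4+Cb^2)|a|^2$. Also $\sum_x\mu(x)|a|^2\le2\langle f,-\cL f\rangle$, because $r_e\le1$.
For small $c_0$, \eqref{eq:diag} now yields
$\|\cL f\|^2\ge(\lambda/2)\langle f,-\cL f\rangle$. The kernel of $\cL$ consists of the
constants, so by the spectral theorem $-\cL$ has spectral gap at least $\lambda/2$.
\end{proof}

The last bound is the two-scale argument of \citet{BB19}, in variance form.

\begin{lemma}\label{lem:mixture}
Let $\mu=\int\mu_y\,\nu(dy)$, where $\mu_y(x)\propto w(x)e^{y\cdot Ax}$ for a symmetric matrix
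$A$. Suppose that $\nu$ has Poincar\'e constant $C_\nu$ on $\R^k$, and that
$\cC(\mu_y)\le C_{\rm loc}$ and $\|A\Cov(\mu_y)A\|\le\Lambda$ for all $y$. Then
$\cC(\mu)\le C_{\rm loc}(1+C_\nu\Lambda)$.
\end{lemma}

\begin{proof}
The gradient of $y\mapsto\mu_y(f)$ is $\Cov_{\mu_y}(f,Ax)$, whose squared norm is at most
$\Lambda\Var_{\mu_y}f$. By the law of total variance,
\[
 \Var_\mu f\le(1+C_\nu\Lambda)\int\Var_{\mu_y}f\,d\nu
 \le(1+C_\nu\Lambda)\,C_{\rm loc}\int\cE_{\mu_y}(f)\,d\nu .
\]
The last integral is at most $\cE_\mu(f)$, since the minimum of two numbers is concave.
\end{proof}

\subsection{Relaxation time for strongly log-concave targets}

Condition \eqref{eq:class} does not give a dimension-free bound on $\|h(x)\|$, because
different entries of $h(x)$ average $\nabla^2U$ over different squares. The main step below
repairs this by smoothing $U$ in a small random fraction of the coordinates.

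\begin{theorem}\label{thm:upper}
Let $U\in\cU_k(m,M)$ with $\Delta\le1$, and put $\Gamma=k\Delta^2/(M\wedge1)$. Then
\[
 \tau\le\frac{Ck}{\alpha(m\wedge1)}\,e^{C\Gamma}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tau} it suffices to show that $\cC(\mu)\le Ce^{C\Gamma}/(m\wedge1)$. If $\Delta=0$
this is Lemma \ref{lem:bochner}, so let $\Delta>0$. Put $c_1=c_0/12$.

\medskip\noindent\emph{Case 1: $\Delta\le c_1(m\wedge1)$.}
Write $U=m|x|^2/2+V$, so that $0\preceq\nabla^2V\preceq\Delta I$. Put
$p=\Delta/\{c_1(m\wedge1)\}\le1$. Let $\xi_1,\ldots,\xi_k$ be independent. Each is $0$ with
probability $1-p$, and otherwise has the density $\frac12e^{-|t|}$. Define
\[
 \widetilde U(x)=m|x|^2/2+E\,V(x+\xi).
\]
Since $E\xi=0$ and $E|\xi|^2=2pk$, we have $0\le\widetilde U-U\le\Delta pk$. The second
differences of $\widetilde U$ along the axes are at least $m$.

Let $T$ be uniform on $[0,1]$ and independent of $\xi$, and let $s=\pm1$. The Lebesgue density
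of $\xi_i+sT$ is at most $3e^{-|t|}$. So its law has a density $\lambda_s\le6/p$ with respect
to the law of $\xi_i$, and $E\lambda_s(\xi_i)^2\le6/p$. For $i\ne j$, the matrix
$\widetilde h$ of $\widetilde U$ has entries
\begin{align*}
 \widetilde h_{se_i,s'e_j}(x)
 &=ss'\int_0^1\!\!\int_0^1\partial_{ij}\widetilde U(x+tse_i+t's'e_j)\,dt\,dt'\\
 &=ss'\,E\big[\partial_{ij}V(x+\xi)\,\lambda_s(\xi_i)\,\lambda_{s'}(\xi_j)\big].
\end{align*}
All entries now involve the Hessian at one common point. Given $a\in\R^{2k}$, put
$Y_i=\sum_ss\,a_{se_i}\lambda_s(\xi_i)$. Then
\[
 a^T\widetilde h(x)a=E\big[Y^T\nabla^2V(x+\xi)Y\big]-E\sum_i\partial_{ii}V(x+\xi)Y_i^2 .
\]
Both terms lie in $[0,\Delta E|Y|^2]$, and $E|Y|^2\le12|a|^2/p$. Hence
$\|\widetilde h(x)\|\le12\Delta/p=c_0(m\wedge1)$. Lemma \ref{lem:bochner} and the
Holley--Stroock principle give
\begin{equation}\label{eq:case1}
 \cC(\mu)\le\frac{84}{m\wedge1}\,e^{\Delta pk}.
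\end{equation}
Here $M\le2m$, so $\Delta pk\le C\Gamma$.

\medskip\noindent\emph{Case 2: $m\ge1$ and $\Delta\ge c_1$.}
Now $k\le C\Gamma$, and we show that $\cC(\mu)\le e^{Ck}$. Let $x^*$ minimise $U$ on $\R^k$,
let $x^\circ$ be a nearest lattice point, and put $B=\{x\in\Z^k:|x-x^*|\le2\sqrt k\}$.

We build a tree rooted at $x^\circ$. If $x\notin B$, then $|\nabla U(x)|_\infty>2m$, so at some
neighbour $U$ is lower by at least $2m-M/2\ge1$. That neighbour is the parent of $x$. If
$x\in B\setminus\{x^\circ\}$, its parent is obtained by moving one coordinate one step towards
$x^\circ$, which does not increase $|x-x^*|$.

A path to the root makes at most $5k/2$ steps in $B$. Over any stretch of these steps $U$
increases by at most $2k$, because $0\le U(x)-U(x^*)-m|x-x^*|^2/2\le2k$ on $B$. So if $y$ is a
descendant of $x$ at tree distance $d(y,x)\ge0$, then $\mu(y)\le e^{5k-d(y,x)}\mu(x)$. Write
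$x^-$ for the parent of $x$. By the Cauchy--Schwarz inequality,
\[
 (f(y)-f(x^\circ))^2\le C\sum_xe^{d(y,x)/2}(f(x)-f(x^-))^2,
\]
where $x\ne x^\circ$ runs over the path from $y$ to the root. Multiply by $\mu(y)$ and sum over
$y$. Since $d(y,x)\ge|y-x|_1$, the coefficient of the edge $\{x,x^-\}$ is at most
\[
 Ce^{5k}\min\{\mu(x),\mu(x^-)\}\sum_{y\in\Z^k}e^{-|y-x|_1/2}
 \le e^{Ck}\min\{\mu(x),\mu(x^-)\}.
\]

\medskip\noindent\emph{Case 3: $m<1$ and $\Delta>c_1m$.}
Now $M\le C\Delta$, so $k\Delta\le C\Gamma$. Put $\beta=\min(\Delta/c_1,1)>m$. Let $x\sim\mu$,
and given $x$ let $y\sim N(x,\beta^{-1}I)$. Denote by $\nu$ the law of $y$, and by $\mu_y$ the
law of $x$ given $y$. The potential of $\mu_y$ is
\[
 W_y(x)=U(x)+\beta|x-y|^2/2,\qquad W_y\in\cU_k(m+\beta,M+\beta).
\]
If $\beta<1$ then \eqref{eq:case1} applies to $\mu_y$, and if $\beta=1$ then Case 2 does. In
both situations we can take $C_{\rm loc}=C\beta^{-1}e^{Ck\Delta}$.

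To treat $\nu$, fix $y$ and consider the periodic $C^1$ function
$Z(t)=\sum_{x\in\Z^k}e^{-W_y(x+t)}$. Let $t_0$ be a maximum point of $Z$. The function
$\log Z(t)+(M+\beta)|t-t_0|^2/2$ is convex, being the logarithm of a sum of log-convex
functions. Its gradient vanishes at $t_0$, so $t_0$ minimises it. Every $t$ lies within
$\sqrt k/2$ of $t_0+\Z^k$, and therefore $\osc\log Z\le(M+\beta)k/8$. The average of $Z$ over
the unit cube is $\int e^{-W_y}$. Hence, uniformly in $y$,
\[
 \Big|\log\sum_{x\in\Z^k}e^{-W_y(x)}-\log\int_{\R^k}e^{-W_y(x)}dx\Big|
 \le\frac{(M+\beta)k}{8}\le Ck\Delta .
\]
As functions of $y$, the sum is proportional to the density of $\nu$, and the integral to the
convolution of $e^{-U}$ with $N(0,\beta^{-1}I)$. It follows that
$C_\nu\le(1/m+1/\beta)e^{Ck\Delta}$. Lemma \ref{lem:mixture}, with $A=\beta I$ and
$\Lambda=\beta^2C_{\rm loc}$, gives $\cC(\mu)\le Ce^{Ck\Delta}/m$.
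\end{proof}

A bound on $\tau$ yields a sampler. With $x^*$ and $x^\circ$ as above, comparison of $U$ with
$U(x^*)+m|x-x^*|^2/2$ gives $\mu(x^\circ)\ge e^{-\Delta k/8}(1+2S)^{-k}$, where $S$ is as in
Lemma \ref{lem:oned}. So the lazy chain $(I+K)/2$, started at $x^\circ$, is within total
variation distance $\delta$ of $\mu$ after
\begin{equation}\label{eq:mix}
 O\Big(\tau\Big\{k\Delta+k\log\frac2{m\wedge1}+\log\frac1\delta\Big\}\Big)
\end{equation}
steps. Each step evaluates $U$ at most once.

\section{Comparison of TMCMC with arbitrary sampling algorithms}\label{sec:lower}

This section shows that no algorithm can avoid a factor exponential in $\Gamma$.

\subsection{Overview of the one-dimensional discrete Gaussian}

For $M>0$ put $q=e^{-2\pi^2/M}$ and
\[
 G(t)=\log\sum_{y\in\Z+1/2}e^{-M(y-t)^2/2}.
\]
This function is even and has period one. The law on $\Z+\frac12$ proportional to
$e^{-M(y-t)^2/2}$ has
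\begin{equation}\label{eq:moments}
 \text{mean }\ t+G'(t)/M\qquad\text{and variance }\ 1/M+G''(t)/M^2 .
\end{equation}
By Poisson summation and the Jacobi triple product, up to an additive constant,
\begin{equation}\label{eq:jacobi}
 G(t)=\sum_{n\ \rm odd}\log\big(1-2q^n\cos2\pi t+q^{2n}\big)
 =-2\sum_{n\ \rm odd}\ \sum_{j\ge1}\frac{q^{nj}}j\cos2\pi jt,
\end{equation}
where $n$ runs over the positive odd integers.

The second series shows that $|G''|\le G''(0)$. For $q\le1/2$ it also gives $\osc G\le Cq$ and
$G''(0)=8\pi^2q+O(q^2)$. For $M\le1$ it gives $|G'|,|G''|\le M/2$. From the first series,
\begin{equation}\label{eq:ratio}
 \frac{G'(t)}t=\frac{\sin2\pi t}t\sum_{n\ \rm odd}\frac{4\pi q^n}{1-2q^n\cos2\pi t+q^{2n}} .
\end{equation}
Both factors are positive and have negative derivative on $(0,\frac12)$. So $G'(t)/t$ has
negative derivative there, and falls from $G''(0)$ to $0$.

\subsection{Lower bound on the number of evaluations}

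\begin{definition}[Sampler with $T$ queries]
A sampler for $\cU_k(m,M)$ with $T$ queries is a randomised algorithm that is given $k,m,M$
and the minimiser of $U$ on $\R^k$. It may ask for $U$ and all its existing derivatives at $T$
adaptively chosen points of $\R^k$. For every $U$ in the class, its output must be within total
variation distance $1/2$ of $\mu$. Its running time is unrestricted.
\end{definition}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that, if $\Delta\le1$ and
$\Gamma=k\Delta^2/(M\wedge1)\ge C$, then every sampler for $\cU_k(m,M)$ needs at least
$e^{c\Gamma}$ queries.
\end{theorem}

\begin{proof}
Translate the lattice to $(\Z+\frac12)^k$. Put $\bar m=(m+M)/2$ and
$\sigma^2=1/(\bar m\wedge1)$, so that $\Gamma\le k\sigma^2\Delta^2\le2\Gamma$. We hide a deep
well in the potential $U_0(y)=\bar m|y|^2/2$.

\medskip\noindent\emph{The potentials.}
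Let $\psi(t)=t+\sin(2\pi t)/(2\pi)$. At half-integers $\psi(t)=t$ and $\psi'(t)=0$. This
flatness allows a function of $\sum_j\pm\psi(y_j)$ to bend sharply along the lattice while its
Hessian stays small nearby. We have
\[
 |\psi(t)|\le2|t|,\qquad\psi'\ge0,\qquad(\psi')^2\le2\psi',\qquad(\psi'')^2\le8\pi^2\psi' .
\]
Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let
$0<L\le R^2$, to be chosen later. For $\theta\in\{-1,1\}^k$ define
\[
 u_1=\frac1L\sum_j\theta_j\psi(y_j),\qquad u_2=\frac1L\sum_j\psi'(y_j),\qquad
 u_3=\frac{|y|^2}{R^2},
\]
\[
 V_\theta=-\delta L\,\phi(u_1)\{1-\phi(u_2)\}\{1-\phi(u_3)\},\qquad U_\theta=U_0+V_\theta .
\]

On the support of $V_\theta$ we have $u_2,u_3\le2$, and hence
\[
 |\nabla u_1|^2\le4/L,\qquad|\nabla u_2|^2\le16\pi^2/L,\qquad|\nabla u_3|^2\le8/L .
\]
Each $\nabla^2u_i$ is diagonal with norm at most $4\pi^2/L$. By the chain rule,
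$\|\nabla^2V_\theta\|\le C_0\delta$ for a universal $C_0\ge1$. Take $\delta=\Delta/(2C_0)$, so
that $U_\theta\in\cU_k(m,M)$. The function $V_\theta$ vanishes outside the closed set
\[
 E_\theta=\{y\in\R^k:u_1\ge1,\ u_3\le2\}.
\]
Since $0\notin E_\theta$, every $U_\theta$ has the minimiser $0$. At lattice points $u_2=0$ and
$u_1=\theta\cdot y/L$.

\medskip\noindent\emph{The well carries the mass.}
For $0\le s\le\sigma^{-2}$, let $\rho_s(y)\propto e^{-\bar my^2/2+sy}$ on $\Z+\frac12$. There
are universal constants $c_2,C_2$ with
\[
 c_2\sigma^2\le\Var_{\rho_s}y\le E_{\rho_s}y^2\le C_2\sigma^2 .
\]
For $\bar m\le1$ this follows from \eqref{eq:moments}. For $\bar m>1$, the weights
$e^{-\bar m(y^2-1/4)/2+sy}$ are at least $e^{-1/2}$ at $y=\pm\frac12$, and at most
$e^{-(y^2-1/4)/2+|y|}$ everywhere. Integrating the variance in $s$ shows that $\rho_s$ has mean
at least $c_2\sigma^2s$, and relative entropy at most $C_2\sigma^2s^2/2$ with respect to
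$\rho_0$. Now choose
\[
 s=\frac{c_2\delta}{8C_2},\qquad L=\frac{c_2k\sigma^2s}4,\qquad R^2=8C_2k\sigma^2 .
\]
Then $s\le\Delta/2\le\sigma^{-2}$ and $L\le R^2$.

Let $P$ be the law under which the variables $\theta_jy_j$ are independent with law $\rho_s$.
For large $\Gamma$, the inequalities of Chebyshev and Markov give
$P(\theta\cdot y\ge2L,\ |y|\le R)\ge3/4$. On this event $V_\theta=-\delta L$, and
$V_\theta\le0$ everywhere. By the Gibbs variational principle,
\[
 \log E_{\rho_0^{\otimes k}}e^{-V_\theta}\ge\tfrac34\delta L-\tfrac12C_2k\sigma^2s^2
 =\tfrac12\delta L\ge c\Gamma .
\]
So the target $\mu_\theta\propto e^{-U_\theta}$ satisfies
$\mu_\theta(E_\theta)\ge1-e^{-c\Gamma}$.

\medskip\noindent\emph{The well is hard to find.}
Let $\theta$ be uniform, and fix $y\in\R^k$. If $y\in E_\theta$, then
$\sum_j\psi(y_j)^2\le8R^2$. Hoeffding's inequality gives
\[
 \Pr(y\in E_\theta)\le e^{-L^2/(16R^2)}\le e^{-c\Gamma}.
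\]
Run the sampler on $U_0$. Its $T$ queries and its output are independent of $\theta$. With
probability at least $1-(T+1)e^{-c\Gamma}$ all of them miss $E_\theta$, and then the run on
$U_\theta$ with the same random seed is identical. So for some $\theta$ the output on
$U_\theta$ lies in $E_\theta$ with probability at most $(T+1)e^{-c\Gamma}$. The accuracy
requirement forces $(T+1)e^{-c\Gamma}\ge\frac12-e^{-c\Gamma}$. The theorem follows after
decreasing $c$.
\end{proof}

If $\Delta>1$, the class contains $\cU_k(m,m+1)$, and $e^{ck}$ queries are needed for large
$k$. Combining the two theorems with \eqref{eq:mix} gives the following criterion.

\begin{corollary}\label{cor:poly}
Let $0\le M_k-m_k\le1$, and let $1/m_k$ be bounded by a polynomial in $k$. Then
$\cU_k(m_k,M_k)$ has a sampler with polynomially many queries if and only if
\[
 \frac{(M_k-m_k)^2}{M_k\wedge1}=O\Big(\frac{\log k}k\Big).
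\]
When this holds, the lazy version of Algorithm \ref{algo:tmcmc} is such a sampler.
\end{corollary}

\section{Exact threshold for Gaussian targets on $\Z^k$}\label{sec:gauss}

Now let
\begin{equation}\label{eq:gauss}
 \mu(x)\propto\exp(-x^THx/2+b\cdot x),\qquad x\in\Z^k,\qquad mI\preceq H\preceq MI,
\end{equation}
with $b\in\R^k$ arbitrary. Such a target can be learned from few queries, so the question
becomes one of running time. Define
\[
 v(M)=\frac{\sum_{y\in\Z+1/2}y^2e^{-My^2/2}}{\sum_{y\in\Z+1/2}e^{-My^2/2}},\qquad
 m_c(M)=M-\frac1{v(M)}=\frac{MG''(0)}{M+G''(0)} .
\]
By \eqref{eq:moments} and the bound $|G''|\le G''(0)$, the number $v=v(M)$ is the largest
variance of a one-dimensional discrete Gaussian of precision $M$, over all centres. We have
$m_c(M)\sim8\pi^2e^{-2\pi^2/M}$ as $M\to0$, and $m_c(M)=M-4+o(1)$ as $M\to\infty$.

\begin{definition}[Hard to sample]
A family of targets \eqref{eq:gauss} is hard to sample if the following would imply
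$\mathrm{NP}=\mathrm{RP}$: some randomised polynomial-time algorithm, given any rational
$(H,b)$ in the family, produces an output within total variation distance $1/2$ of $\mu$.
\end{definition}

\subsection{Fixed bounds on the precision matrix}

\begin{theorem}\label{thm:gauss}
Fix $0<m\le M$ and consider the targets \eqref{eq:gauss}.
\begin{itemize}
\item[(a)] If $m>m_c(M)$, then $\tau\le42k/\{\alpha(M\wedge1)(1-\Delta v)\}$. If $m=m_c(M)$,
then $\tau\le C_Mk^2/\alpha$, where $C_M$ depends only on $M$.
\item[(b)] If $m<m_c(M)$, the family is hard to sample.
\item[(c)] If $m<m_c(M)$, there is $\gamma=\gamma(m,M)>0$ such that, for all large $k$, some
target in the family has $\tau\ge e^{\gamma k}$ for every choice of $r$ and $g$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $A=(MI-H)^{1/2}$, so that $\|A\|^2\le\Delta$. Consider the joint law proportional to
\[
 \exp\{-M|x|^2/2+(b+Ay)\cdot x-|y|^2/2\},\qquad(x,y)\in\Z^k\times\R^k .
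\]
Its $x$-marginal is $\mu$. The conditional law $\mu_y$ is a product of discrete Gaussians of
precision $M$. So Lemma \ref{lem:mixture} applies with $C_{\rm loc}=21/(M\wedge1)$ and
$\Lambda=\Delta v$. The $y$-marginal $\nu$ satisfies
\[
 -\nabla^2\log\nu=I-A\Cov(\mu_y)A\succeq(1-\Delta v)I .
\]
If $m>m_c$, then $\Delta v<1$ and $C_\nu\le1/(1-\Delta v)$. With \eqref{eq:tau} this gives the
first bound.

For the second, completing the square in $x$ shows that
\begin{equation}\label{eq:nu}
 \nu(dy)\propto\exp\Big\{\sum_iG\Big(\frac{(b+Ay)_i}M+\frac12\Big)\Big\}\,\nu_0(dy),
\end{equation}
where $\nu_0$ is Gaussian with precision $H/M$ and some mean $y_0$. The relative entropy of
$\nu$ with respect to $\nu_0$ is at most $k\osc G$. By the variational principle,
\[
 \frac m{4M}E_\nu|y-y_0|^2\le k\osc G+\frac k2\log2 .
\]
If $m=m_c$, then $\nu$ is log-concave. The Poincar\'e constant of a log-concave law is at most
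a universal multiple of the trace of its covariance \citep{KLS95}. Hence $C_\nu\le C_Mk$.

\medskip
(b) We reduce from the maximum cut problem, with one mean-field block for each vertex, as
\citet{GKK24} do for Ising models. Translate the lattice to $(\Z+\frac12)^k$, which changes
only $b$.

For $0<\beta<G''(0)$ put $F(t)=\beta t^2/2-G(t)$. By \eqref{eq:ratio}, $F'$ has exactly one zero
$a$ in $(0,\frac12]$, with $a<\frac12$ and $F''(a)>0$. Since $G\le G(\frac12)$, we also have
$F(t)\ge F(\frac12)+\beta(t^2-\frac14)/2$ for $|t|\ge\frac12$. So there are
$0<c_F\le C_F$ such that
\begin{equation}\label{eq:well}
 F(t)-F(a)\ge c_F(|t|-a)^2,\qquad F''(t)\le C_F\qquad(t\in\R).
\end{equation}
Letting $t\to\infty$ shows that $c_F\le\beta/2$.

Let $W$ be the adjacency matrix of a graph on $n$ vertices. Choose a rational $\eta$ between
$c_F/(64n^3)$ and $c_F/(32n^3)$, and put $Q=\beta I+\eta W$. The eigenvalues of $Q$ differ from
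$\beta$ by at most $\beta/(64n^2)$. With $k=nN$, consider the law on
$(\Z+\frac12)^k\times\R^n$ proportional to
\begin{equation}\label{eq:gadget}
 \exp\Big\{-\frac M2\sum_{u=1}^n\sum_{j=1}^N(y_{uj}-t_u)^2-\frac N2\,t^TQt\Big\}.
\end{equation}
Its $y$-marginal is a lattice Gaussian. The precision matrix $H$ acts as $M$ on vectors whose
block sums vanish. On block-constant vectors its eigenvalues are $M\lambda/(M+\lambda)$, where
$\lambda$ runs over the eigenvalues of $Q$. The $t$-marginal is proportional to $e^{-N\Phi(t)}$,
where
\[
 \Phi(t)=\sum_u\{F(t_u)-F(a)\}+\frac\eta2\,t^TWt .
\]

Write $t=a\sigma+d$, where $\sigma\in\{-1,1\}^n$ is the sign vector of $t$. By
\eqref{eq:well}, the bound $\|W\|\le n$ and the choice of $\eta$,
\begin{align*}
 \Phi(t)&\ge c_F|d|^2+\tfrac12\eta a^2\sigma^TW\sigma-\eta n^{3/2}a|d|-\tfrac12\eta n|d|^2\\
 &\ge\tfrac12c_F|d|^2+\tfrac12\eta a^2\sigma^TW\sigma-\eta a^2 .
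\end{align*}
Let $\sigma^*$ be a maximum cut, and put $\Phi^*=\Phi(a\sigma^*)$. If $\sigma$ is not a maximum
cut, then $\sigma^TW\sigma\ge\sigma^{*T}W\sigma^*+4$. Call $t$ \emph{bad} if $\sigma$ is not a
maximum cut or $|d|\ge a/2$. In either case
\[
 \Phi(t)\ge\Phi^*+\eta a^2+c_F|d|^2/4 .
\]
So the integral of $e^{-N(\Phi-\Phi^*)}$ over the bad set is at most
$2^ne^{-N\eta a^2}\{4\pi/(Nc_F)\}^{n/2}$. Its integral over $\R^n$ is at least
$\{\pi/(NC_F)\}^{n/2}$, by Taylor expansion at $a\sigma^*$ and the bound
$\nabla^2\Phi\preceq2C_FI$.

Given $t$, the variables in block $u$ are independent, with variance at most $v$. Their mean
$t_u+G'(t_u)/M$ is odd and increasing in $t_u$, and is at least $a/2$ when $t_u\ge a/2$. By
Chebyshev's inequality, the signs of the block sums of $y$ form a maximum cut, except with
probability at most
\begin{equation}\label{eq:fail}
 (16C_F/c_F)^{n/2}e^{-N\eta a^2}+\frac{4nv}{Na^2}.
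\end{equation}

Now let $m<m_c(M)$. Since $m_c$ is continuous, we may decrease $M$ slightly and assume that it
is rational. Choose a rational $\beta<G''(0)$ with $M\beta/(M+\beta)>m$, and take $N=n^5$. For
large $n$, the spectrum of $H$ lies in $[m,M]$ and \eqref{eq:fail} is below $1/4$. The matrix
$H$ is rational and computable in polynomial time. A sampler would therefore return a maximum
cut with probability at least $1/4$. The size of a cut can be checked, so
$\mathrm{NP}=\mathrm{RP}$ would follow.

\medskip
(c) In this part constants may depend on $m$ and $M$. Use \eqref{eq:gadget} with the same
$\beta$, and with $n=1$, $W=0$ and $N=k$. Let
\[
 \mathcal G=\Big\{y:\ \Big|\sum_jy_j\Big|\ge ak/4,\ \ |y|^2\le C_3k\Big\}.
\]
The estimate for the bad set gives $\Pr(|t|\le a/2)\le Ce^{-ck}$. Given $t$, each $y_j$ is
sub-Gaussian with parameter $v$, because all its exponential tilts have variance at most $v$.
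Moreover $E_\mu e^{m|y|^2/4}\le e^{Ck}$, because $mI\preceq H\preceq MI$. For large $C_3$ these
three facts give $\mu(\mathcal G^c)\le Ce^{-ck}$.

By symmetry, the set $D=\{\sum_jy_j>0\}$ has mass between $1/3$ and $1/2$ for large $k$. A
move from $\mathcal G\cap D$ to $\mathcal G\setminus D$ has length at most $2\sqrt{C_3k}$, and
changes $\sum_jy_j$ by at least $ak/2$. For large $k$ no move of one coordinate does this. A
move of all coordinates requires $[\e]\le2\sqrt{C_3}$ and $|\sum_jz_j|\ge ak/(4\sqrt{C_3})$, and
the latter event has probability at most $2e^{-ck}$. The stationary flow out of $D$ is thus at
most $2\mu(\mathcal G^c)+2e^{-ck}$. Taking $f=1_D$ in the definition of $\tau$ proves (c).
\end{proof}

\subsection{Bounds that shrink with the dimension}

\begin{theorem}\label{thm:klein}
Consider the targets \eqref{eq:gauss} with $k\ge2$.
\begin{itemize}
\item[(a)] If $M\le2\pi^2/\log k$, then $\tau\le Ck/(\alpha m)$ for every $m\in(0,M]$.
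\item[(b)] For every fixed $\delta>0$, the family with $m=1/k$ and
$M=(1+\delta)2\pi^2/\log k$ is hard to sample.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $q\le1/k$, so $k\osc G\le C$. Also $M\le C$ and $\Delta v\le Mv\le C$. By
\eqref{eq:nu} and the Holley--Stroock principle, $C_\nu\le CM/m$. Lemma \ref{lem:mixture} with
$C_{\rm loc}=C/M$ gives $\cC(\mu)\le C/m$.

(b) Use \eqref{eq:gadget} with $k=n^J$ and $N=n^{J-1}$, where the integer $J$ depends only on
$\delta$. In the construction take a rational $M$ between $(1+\delta/2)2\pi^2/\log k$ and
$(1+\delta)2\pi^2/\log k$. Then $q\to0$ and $q\ge k^{-1/(1+\delta/2)}$, so $Nq\ge n^5$ if $J$ is
large. Take a rational $\beta\in[q,2q]$. By \eqref{eq:jacobi}, up to an additive constant,
\[
 F(t)/q=(\beta/q)\,t^2/2+2\cos2\pi t+O(q),
\]
where the error and its first two derivatives are $O(q)$ uniformly on $\R$. For
$\beta/q\in[1,2]$ the main term has exactly two global minimisers. They are nondegenerate and
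bounded away from $0$, uniformly in $\beta/q$. So for small $q$, \eqref{eq:well} holds with
$a\ge c$, $c_F=cq$ and $C_F=Cq$.

It follows that $N\eta a^2\ge cn^2$. Also $v\le2/M\le2/q$ for large $n$, so \eqref{eq:fail}
tends to zero. The smallest eigenvalue of $H$ is at least $q/4\ge1/k$. All parameters can be
chosen with polynomial bit length, and the reduction concludes as before.
\end{proof}

\section{Earlier approaches and comparisons with the present results}\label{sec:compare}

\subsection{Random walks on grids}

\citet{AK91} and \citet{FKP94} sample log-concave densities by walks on a grid whose mesh
shrinks polynomially with the dimension. \citet{KV97} sample the lattice points of a polytope
that contains a ball of radius of order $k\sqrt{\log N}$, where $N$ is the number of facets.
These methods rely on the lattice measure being close to a continuous one. For the class
\eqref{eq:class}, Theorem \ref{thm:lower} shows that a dimension-dependent mesh is needed by
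every method, and Corollary \ref{cor:poly} identifies its order.

Other work assumes a discrete form of convexity or smoothness from the start. Examples are
\citet{BCDP06}, \citet{AJKPV24} for potentials on the hypercube with a small discrete Hessian,
and \citet{CW26} for ultra-log-concave distributions. Lemma \ref{lem:bochner} is a statement
of this kind. Theorems \ref{thm:upper} and \ref{thm:lower} determine the price of assuming
only a bound on the ordinary Hessian. The constants in the two exponents differ, and we do not
determine the best one.

\subsection{Lattice Gaussian samplers}

The Gaussian of width $s$ on the lattice with basis $B$ is \eqref{eq:gauss} with
$H=2\pi B^TB/s^2$. The sampler of \citet{Klein00} and \citet{GPV08}, in the form given by
\citet{BLPRS13}, runs in polynomial time for every centre when
\[
 s\ge\|\widetilde B\|\sqrt{\log(2k+4)/\pi}.
\]
Here $\|\widetilde B\|$ is the largest length of a Gram--Schmidt vector, which is at most the
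operator norm $\|B\|$. \citet{Peikert10} uses a Gaussian convolution and requires a width of
order $\|B\|\sqrt{\log k}$. \citet{WL18} prove geometric ergodicity of Metropolis samplers at
all widths, with rates that may be exponentially small in $k$. With no restriction on the
width, the problem is equivalent to the closest vector problem \citep{SD16}.

Theorem \ref{thm:gauss} shows that the factor $\sqrt{\log k}$ can be replaced by a constant for
bases of bounded condition number, and it gives the best such constant. Theorem
\ref{thm:klein} shows that, for lattices given by their Gram matrices, sampling remains hard
under the promise $s\ge(1-\delta)\|B\|\sqrt{(\log k)/\pi}$, for any fixed $\delta\in(0,1)$. We
know of no earlier hardness result at this width. The hard instances are centred at
$(\frac12,\ldots,\frac12)$, and we make no hardness claim for Gaussians centred at a lattice
point.

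\subsection{Spectral conditions for Ising models}

As $M\to\infty$, the condition $m>m_c(M)$ becomes $M-m<4$. For spins $\pm\frac12$ this is the
spectral condition of \citet{BB19} and \citet{EKZ22}, whose computational sharpness was proved
by \citet{GKK24}. The proof of Theorem \ref{thm:gauss} adapts the decomposition of the first of
these papers and the reduction scheme of the last. The product formula \eqref{eq:jacobi} is
what makes the two sides meet for unbounded integer spins at every $M$.

\section{Examples}\label{sec:examples}

\begin{itemize}
\item[(i)] \emph{Choice of a grid.} Fix $m<M$, and restrict a target satisfying
\eqref{eq:class} to $h_k\Z^k$. Suppose that $h_k^2M\le1$ and that $1/h_k$ is polynomially
bounded. After rescaling, $\Gamma=kh_k^2(M-m)^2/M$. So all such targets can be sampled with
polynomially many queries if and only if $h_k=O(\sqrt{(\log k)/k})$.

\item[(ii)] \emph{Condition numbers tending to one.} The analysis of DB on $\R^k$ assumes that
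$k(M_k/m_k-1)\to0$. On $\Z^k$ with $m_k=1$, the exact requirement for polynomial cost is
$M_k/m_k-1=O(\sqrt{(\log k)/k})$.

\item[(iii)] \emph{Gaussian and non-Gaussian targets.} Let $M=1$, for which
$m_c\approx2.1\times10^{-7}$. TMCMC has relaxation time $O(k)$ on every Gaussian target with
$m=10^{-6}$. For general potentials, every algorithm needs exponentially many queries in the
worst case already at $m=0.99$.
\end{itemize}

All the upper bounds use only the unit coordinate moves of Algorithm \ref{algo:tmcmc}, so they
also hold for the single-site Metropolis chain. The moves of all coordinates by one $\e$ may
help on particular targets, but they cannot shift any of these worst-case boundaries.

\end{document}
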